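# From Transient Concentration to Sharp Sample Complexity Bounds for Spectrally Approximable Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandramoorthy, Sanz-Alonso and Waniorek introduced a class of operators defined by the existence of $L^2$-stable and accurate spectral schemes with polynomial nonlinearity. For inputs in $H^a(\mathbb T^d)$, $a>d/2$, they showed that Fourier neural operators (FNOs) learn this class from $M$ exact samples with squared error $O(M^{-a/(6a+2d)})$. We prove that the best exponent valid for all polynomial degrees is
$$\min\Big\{1,\frac{2a}{a+d}\Big\},$$
in every dimension and for every order of dissipation. For $a\le d$, the corresponding metric entropy exponent is exactly $1+d/a$. We also show that, at the width and cutoff of their approximation theorem, FNO depth must grow algebraically. The lower bounds come from a family of $L^2$-stable schemes that concentrate, evaluate an arithmetic circuit, and erase the computation before the final time.

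## 1 Introduction

Many guarantees for FNOs are proved by emulating a numerical method. Chandramoorthy, Sanz-Alonso and Waniorek [4] turned this technique into a definition. They consider all operators that can be approximated by $L^2$-stable semi-implicit spectral schemes for equations
$$\frac{du}{dt}+\mathcal Au+\mathcal D_s\big(\mathcal G(u)\big)=f$$
on $\mathbb T^d$, with $\mathcal A$ dissipative and $\mathcal G$ polynomial. They prove that FNOs of bounded width, cutoff $O(\varepsilon^{-1/a})$ and depth $O(\varepsilon^{-2}\log\varepsilon^{-1})$ approximate each such operator to accuracy $\varepsilon$, and they deduce the learning rate $M^{-a/(6a+2d)}$. How far can these bounds be improved?

A scheme of accuracy $\varepsilon$ has about $\varepsilon^{-d/a}$ coefficients, which it reuses at each of its $\varepsilon^{-1}$ steps. One might therefore expect the class to have entropy about $\varepsilon^{-d/a}$. Since $d/a<2$, this would give the rate $1/M$ from exact data. We show that this expectation is false. When $a\le d$, each coefficient can carry almost one recoverable bit per time step.

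The construction has three steps. First, we build a system that stays bounded in $L^2$ while one of its higher moments becomes a large power of $\varepsilon^{-1}$ and then disappears. Second, we use this moment to drive an arithmetic circuit stored in high Fourier modes of negligible amplitude. Third, we choose a circuit that reads one digit of one forcing coefficient, at an address given by the input.

Like the theorems of [4], our lower bounds concern the whole class. They use high degree, specially chosen projections, and schemes selected according to the resolution. They do not assert that a particular physical equation is hard to learn.

### 1.1 Related Works

**Approximation by Neural Operators.** FNOs were proposed in [11], and their analysis by emulation of spectral methods goes back to [10]. For semilinear parabolic equations with a contractive Picard map, depth $O(\log^2\varepsilon^{-1})$ suffices for related architectures [6, 13]. Schaeffer [13] also obtains trainable parameter counts independent of the number of time levels, and proves lower bounds for finitely smooth nonlinearities under continuous weight selection. We show that the time steps cannot be discounted when only $L^2$ stability is known, even for polynomial nonlinearities.

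**Statistical Limits.** Lipschitz and finitely differentiable operators admit no algebraic learning rate [1, 9]; see [3] for a survey. Those lower bounds do not apply to the much smaller class of [4], for which we know of no published lower bound. Upper bounds for Picard-type models appear in [14]. Our upper bound on the risk adapts the entropy potential of Doron-Arad, Mehalel and Mossel [5].

**Computation in Dynamical Systems.** That capacity can scale as the number of real parameters times the running time is classical [7, 8], as is digit extraction [2, 8]. The idea of engineering a frequency cascade and logic gates from Fourier multipliers is due to Tao [15], and our cascade also recalls the positivity argument of Montgomery-Smith [12]. Here the computation must use almost all available modes and steps. It must also tolerate arbitrary initial values of every auxiliary variable and leave a final state that converges at the prescribed rate.

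### 1.2 Main Contributions and Outline

Section 2 defines the class. Results are stated in Section 3 and proved in the appendices.

- **Entropy bounds.** Theorem 3.1 lowers the exponent $4+d/a$ of [4] to $1+d/a$ and shows that this is optimal for $a\le d$.
- **Necessity of algebraic depth.** Corollary 3.2 limits any improvement of the approximation theorem of [4].
- **The optimal learning exponent.** Theorem 3.3 gives matching exponents for all $a>d/2$.
- **Schemes that evaluate circuits.** Theorem 3.7 supplies the examples behind all three lower bounds.

## 2 Spectral Methods and Class of Operators

We give $\mathbb T^d$ unit mass and write $\langle\cdot\rangle$ for the mean. Let $\mathsf U_a$ be the ball of radius $U$ in $H^a(\mathbb T^d,\mathbb R^{d_*})$. Let $L^2_N$ be the trigonometric polynomials of degree $N$, and $\mathcal I_N$ the interpolation operator on the uniform grid with $(2N+1)^d$ points. One step of a scheme is
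$$\mathcal S_{\tau,N}(u)=(\tau^{-1}+\gamma\mathcal A^\eta+\mathcal A)^{-1}\mathcal P\big((\tau^{-1}+\gamma\mathcal A^\eta)u-\mathcal D_s\mathcal G(u)+f\big).\tag{2.1}$$
Here $\gamma\ge0$, $\eta\in[0,1)$, and:

1. $\mathcal P$ is the orthogonal projection onto a translation-invariant subspace of $L^2_N$.
2. $\mathcal A$ is a matrix Fourier multiplier commuting with $\mathcal P$, with symbol between $c|k|^\beta I$ and $|k|^\beta I$.
3. $\mathcal D_s$ is a constant-coefficient differential operator of order $s\le\beta/2$, with coefficients bounded by $C_{\mathcal D}$.
4. $\mathcal G$ is a pointwise polynomial of degree at most $p$, with coefficients bounded by $C_{\mathcal G}$.
5. $f$ lies in the range of $\mathcal P$ and $\|f\|_{L^\infty}\le F$.

Let $\bar\vartheta$ collect these parameters together with $T,V,r,J_0$. The class $\mathsf S^{\rm poly}(\bar\vartheta)$ consists of the operators $\mathcal S$ satisfying the following condition.

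**Condition 2.1.** *For every $N\ge1$ and $J\ge J_0$, with $\tau=T/J$, there is a scheme (2.1) such that for all $u\in\mathsf U_a$:*

- *(Stability) $\|\mathcal S_{\tau,N}^j(\mathcal I_Nu)\|_{L^2}\le V$ for all $j\ge0$.*
- *(Accuracy) $\|\mathcal S_{\tau,N}^J(\mathcal I_Nu)-\mathcal S(u)\|_{L^2}\le r(N^{-a}+\tau)$.*

**Remark 2.2.** This is [4, Condition 3.3] with its quantifiers made explicit. The bound $\|\mathcal S(u)\|_{L^2}\le V$ required there follows by taking limits. Stability is stated in [4] for large $j$, but its proofs use every $j$, so we require every $j$. This only makes the lower bounds stronger. The definition in [4] states no relation between schemes at different resolutions, and its proofs use none.

Let $\mathcal H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathsf S^{\rm poly}(\bar\vartheta)$ in the norm $\sup_{u\in\mathsf U_a}\|\cdot\|_{L^2}$. The minimax risk is
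$$\mathcal R_M=\inf_{\hat{\mathcal S}}\ \sup_{\mu,\ \mathcal S\in\mathsf S^{\rm poly}(\bar\vartheta)}\mathbb E\int\|\hat{\mathcal S}(u)-\mathcal S(u)\|_{L^2}^2\,d\mu(u).$$
The estimator sees $M$ pairs $(u,\mathcal S(u))$, with inputs drawn independently from a probability measure $\mu$ on $\mathsf U_a$.

We need one fact about FNOs ([9, Proposition 3.9], as restated in [4, Lemma C.5]). The ReLU FNOs of depth $\mathscr D$, width $\mathscr W$, weight bound $\mathscr S\ge1$ and cutoff $\mathscr C$ have $\varepsilon$-entropy at most
$$C\,\mathscr C^d\mathscr D^2\mathscr W^2\log(\mathscr{SDWC}/\varepsilon).\tag{2.2}$$

## 3 Sharp Bounds for Polynomial Nonlinearity

Fix $d\ge1$, $a>d/2$, $\beta>0$, $c\in(0,1)$ and $T,U>0$, and put
$$\rho=\frac da+\min\Big\{1,\frac da\Big\}.$$
In the lower bounds, $\bar\vartheta$ contains these values, together with $s=\gamma=0$ and $d_*=86$. The degree $p$ and the bounds $C_{\mathcal G},F,V,r$ depend on the fixed values and on a tolerance $\kappa$, but not on $\varepsilon$ or $M$.

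### 3.1 Entropy Bound

**Theorem 3.1 (Entropy Bound).** *For every $\bar\vartheta$ there is $C$ such that*
$$\mathcal H(\varepsilon)\le C\varepsilon^{-1-d/a}\log\varepsilon^{-1},\qquad0<\varepsilon<1/2.$$
*For every $\kappa>0$ there is $\bar\vartheta$ such that $\mathcal H(\varepsilon)\ge\varepsilon^{-\rho+\kappa}$ for all small $\varepsilon$.*

For $a\le d$ the exponents match. The entropy is then, up to an arbitrarily small power, the number of modes times the number of time steps. The proof is in Appendix B.2.

### 3.2 Approximation Bound

Comparing Theorem 3.1 at scale $2\varepsilon$ with (2.2) gives the following.

**Corollary 3.2 (Approximation Bound).** *For every $\kappa>0$ there is $\bar\vartheta$ with the following property for small $\varepsilon$. If FNOs of size $(\mathscr D,\mathscr W,\mathscr S,\mathscr C)$ approximate every member of $\mathsf S^{\rm poly}(\bar\vartheta)$ to accuracy $\varepsilon$, then*
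$$\mathscr C^d\mathscr D^2\mathscr W^2\log(\mathscr{SDWC}/\varepsilon)\ge C^{-1}\varepsilon^{-\rho+\kappa}.$$
*In particular, bounded width, cutoff $O(\varepsilon^{-1/a})$ and polynomially bounded weights force*
$$\mathscr D\ge\varepsilon^{-\frac12\min\{1,d/a\}+\kappa}.$$

Thus the depth in [4, Theorem 3.4] cannot be made polylogarithmic for any $a$ while its other size bounds are kept.

### 3.3 Learning Bound

**Theorem 3.3 (Learning Bound).** *For every $\bar\vartheta$ there is $C$ such that, for $M\ge2$,*
$$\mathcal R_M\le C\begin{cases}(\log M/M)^{2a/(a+d)},&a<d,\\ \log^2M/M,&a=d,\\ 1/M,&a>d.\end{cases}$$
*For every $\kappa>0$ there are $\bar\vartheta$ and $C$ such that*
$$\mathcal R_M\ge C^{-1}M^{-\min\{1,\ \frac{2a}{a+d}+\kappa\}}.$$
*The lower bound holds even for estimators that know $\mu$.*

The proof is in Appendix B.3. The table compares learning exponents for the whole class.

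| $(d,a)$ | Exponent in [4, Theorem 3.6] | Optimal exponent |
|---|---|---|
| $(2,4)$ | $1/7$ | $1$ |
| $(2,2)$ | $1/8$ | $1$ |
| $(3,2)$ | $1/9$ | $4/5$ |
| $a\downarrow d/2$ | $1/10$ | $2/3$ |

**Remark 3.4.** Our estimator is not an FNO. When $\mu$ is known, it can be replaced by its nearest point in $L^2(\mu)$ among the FNOs of [4, Theorem 3.4] with $\varepsilon=M^{-1/2}$. By the triangle inequality, this multiplies the risk by at most $8$ and adds at most $2/M$.

**Remark 3.5.** For $a<d$ the optimal exponent does depend on the degree. If $p=1$ and $\gamma=0$, a step is $(1+C\tau)$-Lipschitz. The proofs of the upper bounds then give $\mathcal H(\varepsilon)\le C\varepsilon^{-d/a}\log\varepsilon^{-1}$ and $\mathcal R_M\le C/M$.

### 3.4 Example: Spectral Schemes That Evaluate Circuits

**Definition 3.6.** A *cyclic circuit* with input $\xi\in\mathbb R^3$ has $Q\ge2$ rows of nodes, each indexed by $\mathbb Z_S$, where $S$ is a power of two. Row $\alpha$ has parent rows $\alpha',\alpha''\ne\alpha$ and shifts $s'_\alpha,s''_\alpha$. Each node $(\alpha,i)$ is of one of two types.

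- A *source* has a value that is affine in $\xi$.
- A *gate* has value $\mathbf c_1\omega'\omega''+\mathbf c_2\omega'+\mathbf c_3\omega''+\mathbf c_4$, where $\omega',\omega''$ are the values at $(\alpha',i-s'_\alpha)$ and $(\alpha'',i-s''_\alpha)$.

Coefficients are real and may vary from node to node. The graph of dependencies between nodes must be acyclic, and one node is the output. The *depth* of a node is the length of the longest path ending there.

Given $\kappa>0$, the circuit is *$\delta$-admissible* if
$$S\le\delta^{-d/a+\kappa},\qquad Q\le\log^2\delta^{-1},\qquad\text{all depths are at most }\delta^{-1+\kappa},$$
and all coefficients, and all node values for $|\xi|\le2$, are bounded by $\delta^{-3}$.

Write $\xi(u)=U^{-1}(\langle u_1\rangle,\langle u_2\rangle,\langle u_3\rangle)$, and let $\mathbf e_4$ be the fourth coordinate vector.

**Theorem 3.7 (Simulation).** *Let $0<\kappa<\min\{1,d/a\}$ and let $U$ be sufficiently small. There are $\bar\vartheta$, $\delta_0>0$ and an affine operator $\mathcal S_0$ with the following property. Suppose $g:\mathbb R^3\to[-1,1]$ is $1$-Lipschitz and, for every $\delta\le\delta_0$, some $\delta$-admissible circuit approximates $g$ within $\delta$ on $\{|\xi|\le2\}$. Then*
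$$\mathcal S_g(u)=\mathcal S_0(u)+g(\xi(u))\,\mathbf e_4$$
*belongs to $\mathsf S^{\rm poly}(\bar\vartheta)$.*

Smallness of $U$ is only a normalization. Multiplying the unknown by a constant gives any radius and changes $C_{\mathcal G},F,V,r$ by constant factors.

We prove the theorem in Appendix B.1, using the amplifier built in Appendix A. The main obstacle is precision. Reading $n$ digits of a coefficient requires errors exponentially small in $n$, but the gain of the amplifier varies with the input. We therefore represent each node value as a ratio of two registers, from which the gain cancels exactly. A second amplifier fires earlier and erases the initial contents of the memory.

## 4 Conclusions

The learning exponent of [4] can be raised to $\min\{1,2a/(a+d)\}$ and, uniformly in the degree, no further. A better exponent requires a hypothesis beyond Condition 2.1, such as a restriction on the degree or on the relation between resolutions.

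Three gaps remain. We have not determined the entropy exponent for $a>d$, or the optimal exponents at a fixed degree $p\ge2$. The optimal depth exponent at bounded width and cutoff $O(\varepsilon^{-1/a})$ is located only between $\frac12\min\{1,d/a\}$ and $2$.

## Appendix A. The Building-Block Systems

### A.1 Conventions

Take $s=\gamma=0$ and $\mathcal D_s=-I$. We specify systems by differential equations, with the implicit terms on the left. Every claim, however, concerns the iterates
$$u^{j+1}=(I+\tau\mathcal A)^{-1}\mathcal P\big(u^j+\tau\mathcal G(u^j)+\tau f\big),\qquad u^0=\mathcal I_Nu,$$
where $u\in\mathsf U_a$, $\tau=T/J\le\delta$ and $N\ge\delta^{-1/a}$. Time means $t=j\tau$. The parameter $\delta$ is always sufficiently small. Constants do not depend on $\delta,\tau,N,u$ or the circuit, and auxiliary notation is local to each proof.

The Wiener norm $\|u\|_W=\sum_k|\hat u(k)|$ is submultiplicative and dominates the uniform norm. It is not increased by $\mathcal P$, $(I+\tau\mathcal A)^{-1}$ or $\mathcal I_N$. Since $a>d/2$, we have $\|u^0\|_W\le CU$ and $\|u^0-u\|_{L^2}\le C\delta$.

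We use three kinds of variables. The constraints on them are imposed by $\mathcal P$ and hold for $j\ge1$.

- A *scalar* is one real component constrained to be constant in space.
- A *field with spectrum $E$* is a complex function, stored as two real components, with frequencies in a finite set $E$.
- A *filtered field* is stored as $(v,M_1v,M_2v,M_3v)$, in eight real components. Here $v$ has spectrum $E$, the multipliers $M_1,M_2$ are prescribed with $|M_1|,|M_2|\le1$, and $M_3=(3-|M_1|^2-|M_2|^2)^{1/2}$.

In the last case, the orthogonal projection of $(4y,0,0,0)$ is the tuple whose first entry is the restriction of $y$ to $E$. We may therefore prescribe the equation for $v$, and use $M_1v$ and $M_2v$ in any polynomial term. On each variable $\mathcal A$ acts by an even scalar symbol, so it commutes with $\mathcal P$.

### A.2 The Amplifier

**Lemma A.1 (Amplifier).** *Let $0<T'\le T$, $B\in\mathbb N$ and $\kappa'>0$. There are $t_0\in(0,T'/32)$, $U_0>0$, a polynomial $h\ge0$ and an affine operator $\mathcal L$ such that the following holds for $U\le U_0$ and small $\delta$.*

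*There is a system with $22$ components, symbol $|k|^\beta$ and frequencies at most $\delta^{-1/a}$, whose degree, coefficients and forcing are bounded independently of $\delta$. There is also a number $Z\ge\delta^{-B}$ such that, with $H_j=\langle h(u^j)\rangle/Z$:*

1. *$\|u^j\|_{L^2}\le C$ for all $j$, and $\|u^J-\mathcal Lu\|_{L^2}\le C\delta$.*
2. *For $j\ge1$, the frequencies of $h(u^j)$ have size less than $\delta^{-\kappa'}$, and $0\le H_j\le1$.*
3. *$H_j\ge0.995$ for $t\in[T'/12,T'/8]$.*
4. *$\langle h(u^j)\rangle\le1$ for $t\le2t_0$ and for $t\ge T'$.*

*Proof.* **Step 1: Frequencies.** Put $b=a+\beta+2$ and $D=\max\{200(b+1),2/\kappa'\}$. Choose an integer $\ell\ge1$ such that $q=\ell+1$ satisfies $(4/3)^{2\ell}\ge q^D$. All fields depend only on $x_1$. For $\iota\in\{0,1\}$ and $i\ge0$, define the *shell*
$$E_i^\iota=\Big\{q^\iota\Big(q^{2i}+\sum_{l<i}e_lq^{2l}\Big):e_l\in\{0,1\}\Big\}\subset[q^{2i},q^{2i+2}].$$
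It has $2^i$ elements. Set $v_k^*=(2/3)^i$ for $k\in E_i^\iota$, and note that $v_k^*\ge1/k$.

Let $m$ be the largest integer with $(4/3)^{2\ell m}\le\delta^{-1/2}$. Then $k_{\max}=q^{2m+2}$ satisfies
$$k_{\max}\le q^2\delta^{-1/D},\qquad k_{\max}^{b+1}\le\delta^{-0.01}.\tag{A.1}$$

Let $v$ have spectrum $\bigcup_{i\le m}E_i^\iota$. We record two facts.

First, a sum $\sum_ln_lq^l$ with integers $|n_l|\le\ell$ vanishes only if every $n_l$ does. Hence no nonzero frequency of $|v|^{2\ell}$ is a difference of two elements of $\bigcup_iE_i^{1-\iota}$. On fields of parity $1-\iota$, multiplication by $|v|^{2\ell}$ followed by projection therefore acts as the number $\langle|v|^{2\ell}\rangle$.

Second, for $i\le m$,
$$\langle|v|^{2\ell}\rangle\ge q^{-i}\Big|\sum_{k\in E_i^\iota}\hat v(k)\Big|^{2\ell}.\tag{A.2}$$
Indeed, adding $\ell$ frequencies of $v$ produces no carries in base $q$. The frequencies of $v^\ell$ with leading digit $\ell$ in place $2i+\iota$ arise exactly when all factors lie in shell $i$. There are $q^i$ such frequencies, and their coefficients sum to $(\sum_{E_i^\iota}\hat v(k))^\ell$. Parseval and Cauchy–Schwarz give (A.2).

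**Step 2: The system.** For $\iota=0,1$, take a field $z^{(\iota)}$ with spectrum $\bigcup_iE_i^\iota\cap[1,\delta^{-1/a}]$ and a filtered field $v^{(\iota)}$ with spectrum $\bigcup_{i\le m}E_i^\iota$. Write $z_k,v_k$ for their coefficients. Add two scalars $\theta,\chi$, stored as $\theta-1,\chi-1$, so that both start near $1$.

Put $\varsigma=\delta^{1/8}$. Let $\varsigma_k=\varsigma$ on shells $i<m$ and $\varsigma_k=0$ on shell $m$. With a constant $A\ge1$ chosen in Step 4, let $\Lambda_\iota=A(1+\langle|v^{(\iota)}|^{2\ell}\rangle)$. For $k$ of parity $\iota$, the equations are
$$\dot z_k+k^\beta z_k=k^{\beta-b}v_k^*,\qquad \dot v_k+k^\beta v_k=\Lambda_{1-\iota}\big[\chi z_k-(\chi+\varsigma_k)k^{-b}v_k\big],$$
$$\dot\theta=-(\theta+3)/T',\qquad\dot\chi=\Lambda_0\,\chi(\theta-\chi).$$
By Step 1 these are projections of pointwise polynomial equations, with filters $k^{-b}$ and $\varsigma_kk^{-b}$. The forcing has bounded Wiener norm.

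**Step 3: A priori bounds.** While $\|u^j\|_W\le1/2$, we have $\|u^{j+1}\|_W\le\|u^j\|_W+C\tau$. Hence there is $t_0<T'/32$, independent of small $U$, such that $\|u^j\|_W\le1/2$ for $t\le2t_0$. In particular $\|v^{(\iota)}\|_W\le1$ there.

For $k$ in shells $i\le m$, put $w_k=k^bz_k$. Then
$$w_k^j=v_k^*+(1+\tau k^\beta)^{-j}(k^bz_k^0-v_k^*),\qquad(1+\tau k^\beta)^{-j}\le2^{-tk^\beta}.$$
Let $c_0=(1-2^{-T'/32})/2$. Choose $U_0$ so small that $2^{-t_0k^\beta}k^b|z_k^0|\le c_0k^{-2}$ for every $k$. Then $|w_k|\le v_k^*+k^{-2}$ for $t\ge t_0$, and
$$\operatorname{Re}w_k\ge c_0v_k^*,\qquad|w_k-v_k^*|\le Ck^{-2}\qquad(t\ge T'/32).\tag{A.3}$$

With $\alpha=\tau\Lambda_{1-\iota}k^{-b}\chi$ and $\alpha'=\tau\Lambda_{1-\iota}k^{-b}\varsigma_k$, evaluated at step $j\ge1$, the update is
$$(1+\tau k^\beta)v_k^{j+1}=(1-\alpha-\alpha')v_k^j+\alpha w_k^j.\tag{A.4}$$
Suppose that $\tau\Lambda_\iota\le1/10$ up to step $j$. The scalar $\theta$ decreases within $[-3,1.1]$. Each new value of $\chi$ is positive and is a convex combination of the old $\chi$ and $\theta$. Thus
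$$0<\chi\le1.1,\qquad\chi\ge\min\{1/2,\theta\}.$$
By (A.4), $|v_k^{j+1}|\le\max\{|v_k^j|,|w_k^j|\}$. From $j_0=\lceil t_0/\tau\rceil$ onward, $|v_k|$ is therefore at most $v_k^*+k^{-2}+|v_k^{j_0}|$.

Even moments increase when Fourier coefficients are replaced by positive majorants. Writing $v^{*,\iota}$ for the field with coefficients $v_k^*$ on shells $i\le m$, we obtain
$$\|v^{(\iota)}\|_{L^{2n}}\le\|v^{*,\iota}\|_{L^{2n}}+3\qquad(n\in\mathbb N).\tag{A.5}$$
Since $\|v^{*,\iota}\|_{L^\infty}\le4(4/3)^m$, this gives $\Lambda_\iota\le C\delta^{-1/2}$, which closes the induction. Since $\|v^{*,\iota}\|_{L^2}^2\le\sum_i(8/9)^i=9$, the system is bounded in $L^2$ for all time.

**Step 4: Concentration.** For small $U$ and $\delta$, $\theta$ is close to $4e^{-t/T'}-3$. Hence $\theta\ge1/2$ for $t\le T'/8$ and $\theta<0$ for $t\ge T'/3$.

Put $e_k=(c_0v_k^*/3-\operatorname{Re}v_k)_+$, so that $e_k\le3$. For $t\ge T'/32$, (A.3) and (A.4) give
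$$e_k^{j+1}\le(1-\alpha)e_k^j\qquad\text{whenever }\alpha\ge\max\{\alpha',\tau k^\beta\}.\tag{A.6}$$
Call shell $i$ *active* if $e_k\le c_0v_k^*/12$, that is, $\operatorname{Re}v_k\ge c_0v_k^*/4$, for all $k\in E_i^0\cup E_i^1$. By (A.2), both $\Lambda_\iota$ are then at least
$$A(c_0/4)^{2\ell}\big((4/3)^{2\ell}/q\big)^i.$$

Let $t\in[T'/32,T'/8]$, and suppose that $i=0$ or that shell $i-1$ is active. Since $(4/3)^{2\ell}\ge2q^{1+2b+2\beta}$, on shell $i$ we have $\alpha\ge c_1A2^i\tau k^\beta$, with $c_1>0$ independent of $A$. For $A\ge1/c_1$, (A.6) applies. Shell $i$ then becomes active within time $C_1(i+1)2^{-i}/A+\tau$, with $C_1$ independent of $A$, and remains active until $T'/8$.

Fix $A$ so large that $\sum_iC_1(i+1)2^{-i}/A\le T'/64$. This choice does not involve $t_0$ or $U_0$. Since $m\tau\to0$, shell $m$ is active on $[T'/16,T'/8]$.

Whenever $\operatorname{Re}v_k\ge c_0v_k^*/12$ on shell $m$, (A.1) and (A.2) give
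$$\Lambda_\iota k^{-b}\ge\delta^{-0.48}\qquad(k\le k_{\max}).\tag{A.7}$$
On $[T'/16,T'/8]$ we thus have $\alpha\ge\tau\delta^{-0.48}/2$ and $\alpha'+\tau k^\beta\le\alpha k^{-2}$. By (A.3) and (A.4),
$$|v_k^{j+1}-v_k^*|\le(1-\alpha)|v_k^j-v_k^*|+C\alpha k^{-2}.$$
Consequently,
$$\|v^{(0)}-v^{*,0}\|_W\le C\qquad\text{on }[T'/12,T'/8].\tag{A.8}$$

**Step 5: Shutdown.** Let $t_1$ be the first time at which $\theta<\varsigma$. Before $t_1$ we have $\chi\ge\varsigma$, so (A.6) and (A.7) keep shell $m$ active up to $t_1$.

Put $\Delta=\delta^{0.01}$, so that $k^\beta\Delta\le1$. On shell $m$ we have $\alpha'=0$, and therefore
$$\operatorname{Re}v_k^{j+1}\ge(1+\tau k^\beta)^{-1}\min\{\operatorname{Re}v_k^j,\,c_0v_k^*\}.$$
Hence (A.7) holds throughout $[t_1,t_1+\Delta]$. Divide this interval into thirds.

- After the first third, $\theta\le-\Delta/(2T')$, because $\varsigma\ll\Delta$.
- During the second third, $\chi^{j+1}\le(1-\tau\delta^{-0.48}\Delta/(2T'))\chi^j$. Thus $\chi\le\exp(-\delta^{-0.4})$ at its end, and $\chi$ decreases thereafter.
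- During the last third, shells $i<m$ have $\alpha'\ge\tau\delta^{-0.35}$, while $|\alpha w_k|\le C\tau\delta^{-1/2}\chi$. Their coefficients fall below $\exp(-\delta^{-0.3})$.

At all later times,
$$|v_k^{j+1}|\le(1+\tau k^\beta)^{-1}\big(|v_k^j|+C\tau\delta^{-1/2}\exp(-\delta^{-0.4})\big).$$
The lower shells therefore stay small. On shell $m$, $k^\beta$ is at least a fixed positive power of $\delta^{-1}$, and this damping acts for time at least $T'/2$. Hence $\chi+\|v^{(0)}\|_W+\|v^{(1)}\|_W\le\delta$ for all $t\ge T'$.

**Step 6: Conclusion.** Let $\mathcal Lu$ have $v^{(\iota)}=0$ and $\chi=0$. Let its remaining components be the exact time-$T$ solutions of the affine equations for $\theta$ and $z^{(\iota)}$, the latter on all shells.

The data and the steady states $(k^{-b}v_k^*)$ are bounded in $H^a$, so truncation and interpolation cost $O(\delta)$. Time stepping costs $O(\tau)$, since $\sup_{x\ge0}|(1+x/J)^{-J}-e^{-x}|\le C/J$ and the equation for $\theta$ is fixed. This proves claim 1.

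Take $\ell'=3B\ell$, $h=|v^{(0)}|^{2\ell'}$ and $Z=(\|v^{*,0}\|_{L^{2\ell'}}+3)^{2\ell'}$. By (A.2) and Jensen's inequality, $Z\ge(\delta^{-0.48})^{3B}\ge\delta^{-B}$ and $\|v^{*,0}\|_{L^{2\ell'}}\to\infty$ as $\delta\to0$. Claim 2 follows from (A.1) and (A.5), claim 3 from (A.8), and claim 4 from Steps 3 and 5. ∎

## Appendix B. Supplementary Materials for Section 3

### B.1 Proof of Simulation Theorem

Fix a small $\delta$ and a $\delta$-admissible circuit for $g$.

**Step 1: Parameters.** Put
$$\kappa'=\frac\kappa{2d},\qquad\sigma=\delta^{7+\beta/a},\qquad\nu=\frac1{8\delta},\qquad B=\lceil32+5\beta/a\rceil.$$
We use two amplifiers. The first has $T'=T$, gain $H_j$ and initial time $t_0$. The second has $T'=t_0$ and gain $\tilde H_j$. Take $U$ small enough for both, and such that $\|u^0\|_W\le1/4$.

Let $R=\lceil\delta^{-\kappa'}\rceil$. All other variables will have frequencies in $R\mathbb Z^d$. By claim 2 of Lemma A.1, a factor $h/Z$ in their equations acts, after projection, as the corresponding gain.

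Since $c<1$, there is an integer $C_0>3\sqrt d$ with $c(C_0+3\sqrt d)^\beta\le(C_0-3\sqrt d)^\beta$. Let $K$ be the largest power of two with $(C_0+3)KR\le\delta^{-1/a}$. For the fields introduced below, give $\mathcal A$ the constant symbol
$$\lambda=\big((C_0-3\sqrt d)KR\big)^\beta\asymp\delta^{-\beta/a}$$
on the annulus $\big||k|-C_0KR\big|\le3\sqrt dKR$, and the symbol $|k|^\beta$ elsewhere. This respects the required bounds.

Components $1,2,3$ are scalars with zero right-hand side. From the first step onward they hold $U\xi$, where $\xi=\xi(\mathcal I_Nu)=\xi(u)+O(\delta)$. Component $4$ is a scalar $o$.

**Step 2: Wiring.** The ratio $G=K^d/S$ is an integer larger than $6Q^3$. Place node $(\alpha,i)$ at position $Gi+p_\alpha\in\mathbb Z_{K^d}$, where $p_\alpha=\alpha+2Q\alpha^2$. Call the remaining positions *vacant* and give them depth zero. For an array $X$ on $\mathbb Z_{K^d}$, set
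$$X'(n)=\sum_\alpha X(n-Gs'_\alpha-p_\alpha+p_{\alpha'}),$$
and define $X''$ in the same way.

The nonzero differences
$$p_\alpha-p_{\tilde\alpha}=(\alpha-\tilde\alpha)\big(1+2Q(\alpha+\tilde\alpha)\big)$$
are distinct modulo $G$. Indeed, they have size at most $3Q^3$, and each determines first $\alpha-\tilde\alpha$, by reduction modulo $2Q$, and then $\alpha+\tilde\alpha$. So at a node, $X'$ is the entry of its first parent plus entries at vacant positions. The same holds for $X''$ and the second parent.

For a pair $W=(X,Y)$ of complex arrays, define $\Gamma(W)$ to be $0$ at vacant positions and $(\omega,1)$ at a source with value $\omega$. At a gate, set
$$\Gamma(W)=(2-Y'\overline{Y''})\big(\mathbf c_1X'X''+\mathbf c_2X'Y''+\mathbf c_3Y'X''+\mathbf c_4Y'Y'',\ \ Y'Y''\big).$$
This involves ten coefficient arrays: four source coefficients, four gate coefficients, and the indicators of sources and gates. Each monomial contains exactly one of them. An eleventh array, $K^d\mathbf 1_{n_*}$, marks the output position $n_*$.

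**Step 3: Realization by fields.** Let $y_n=2\pi n(1,K,\dots,K^{d-1})/K^d$ and $\hat X(k)=K^{-d}\sum_nX(n)e^{-ik\cdot y_n}$. With $\mathsf B=\{0,\dots,K-1\}^d$, the polynomial $\sum_{k\in\mathsf B}\hat X(k)e^{ik\cdot y}$ takes the value $X(n)$ at $y_n$. Represent $X$ by the filtered field
$$\sigma e^{iC_0KRx_1}\sum_{k\in\mathsf B}\hat X(k)e^{iRk\cdot x},$$
and likewise $Y$. We call these the *registers*. Their filters produce $X'/Q,X''/Q$ and $Y'/Q,Y''/Q$, which is possible because averages of shifts are multipliers bounded by $1$.

For each coefficient array $\mathbf c$, introduce a *memory field* $\Theta$ on the frequencies of
$$\Theta_*=\sigma e^{\pm iC_0KRx_1}\sum_{|k|_\infty\le3K}\hat{\mathbf c}(k)e^{iRk\cdot x}.$$
The sign is $+$ for source arrays and $-$ for the others. If $P$ is a trigonometric polynomial with spectrum in $(-K,3K)^d$, then for $k\in\mathsf B$,
$$\sum_l\hat{\mathbf c}(k-l)\hat P(l)=K^{-d}\sum_n\mathbf c(n)P(y_n)e^{-ik\cdot y_n},\tag{B.1}$$
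and only indices $|k-l|_\infty\le3K$ occur.

A monomial of $\Gamma$ has $e\in\{0,2,4\}$ register factors, one of them conjugated when $e=4$. Multiply the corresponding filtered components by $\Theta_*$ and project onto the register frequencies. The carriers combine to $e^{iC_0KRx_1}$, so by (B.1) the result represents $(\sigma/Q)^e$ times that monomial. Similarly, the mean of the output memory times the register for $X$ is $\sigma^2X(n_*)$.

We can therefore impose
$$\begin{aligned}\dot\Theta+\lambda\Theta&=-\nu\tilde H\Theta+\lambda\Theta_*,\\ \dot W+\lambda W&=-\nu(\tilde H+H)W+(\lambda+\nu)H\,\Gamma(W),\\ \dot o&=\nu H\operatorname{Re}\big(X(n_*)-oY(n_*)\big),\end{aligned}\tag{B.2}$$
where $\Gamma$ and the evaluations at $n_*$ are formed with the current fields $\Theta$ in place of $\Theta_*$.

These equations are polynomial, of fixed degree. Their explicit coefficients are at most $C(\lambda+\nu)(Q/\sigma)^4\delta^B\le\delta$. Since $K^d\le\delta^{-2}$, the forcing satisfies $\|\lambda\Theta_*\|_W\le\delta$, and arrays bounded by $2\delta^{-3}$ give registers of Wiener norm at most $\delta$. The number of components is $4+2\cdot22+2\cdot8+11\cdot2=86$.

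**Step 4: An exact trajectory.** Put $D_j=(1-\tau\nu\tilde H_j)/(1+\tau\lambda)$, and define
$$\zeta_1=0,\qquad\zeta_{j+1}=D_j\zeta_j+\frac{\tau\lambda}{1+\tau\lambda}.$$
Then $\zeta_j\in[0,1]$, and $\zeta_j\Theta_*$ solves the memory recursion. Since $\nu\tilde H_j\le\delta$ for $t\ge t_0$, we have $\zeta_j=1-o(1)$ for $t\ge T/12$.

Let $\bar W=(\bar X,\bar Y)$ solve the register recursion with this memory and $\bar W^1=0$. In this notation the bar marks the reference trajectory. Explicitly,
$$\bar W^{j+1}=(1-\theta_j)\bar W^j+\theta_j'\Gamma(\bar W^j),$$
$$\theta_j=\frac{\tau(\lambda+\nu\tilde H_j+\nu H_j)}{1+\tau\lambda},\qquad\theta_j'=\frac{\tau(\lambda+\nu)H_j\zeta_j}{1+\tau\lambda}.$$
We have $0\le\theta'_j\le\theta_j\le1$, and $x(2-x)$ maps $[0,1]$ to itself. By induction on $j$, $\bar W^j$ vanishes at vacant positions, and at each node with value $\omega$,
$$0\le\bar Y^j\le1,\qquad\bar X^j=\omega\bar Y^j.\tag{B.3}$$
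This identity holds exactly, whatever the gains are.

On $[T/12,T/8]$ we have $\theta_j\ge0.99\tau\nu$ and $\theta'_j\ge0.99\theta_j$. At a source, or at a gate whose parents have $\bar Y\ge0.9$, it follows that
$$\bar Y^{j+1}\ge(1-\theta_j)\bar Y^j+0.95\,\theta_j.$$
Such a node reaches $\bar Y\ge0.9$ within time $5/\nu=40\delta$ and stays there until $T/8$. All depths are at most $\delta^{-1+\kappa}$, so
$$\bar Y^j(n_*)\ge0.9\qquad\text{on }[T/10,T/8].\tag{B.4}$$

**Step 5: Erasing the initial data.** Let $j_0=\lceil t_0/\tau\rceil$. Up to step $j_0$ the first amplifier has $\langle h\rangle\le1$. The damping by $\tilde H$ only contracts, and all other explicit terms in (B.2) have coefficients $O(\delta)$. In the very first step, both amplifiers have bounded Wiener norm, so that step adds $O(\tau\delta)$. Hence the memory, the registers and $o$ have Wiener norm at most $1$ up to step $j_0$.

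With $\Pi_j=\prod_{1\le i<j}D_i$, linearity gives
$$\|\Theta^j-\zeta_j\Theta_*\|_W\le\Pi_j\qquad(j\ge1).$$
Let $\epsilon_j$ be the Wiener distance between the registers and those of $\bar W^j$. Polynomials are Lipschitz on bounded sets of the Wiener algebra, so for $j<j_0$,
$$\epsilon_{j+1}\le D_j\big[(1+C\tau)\epsilon_j+C\tau\Pi_j\big].$$
Thus $\epsilon_{j_0}\le C\Pi_{j_0}$. Since $\tilde H_j\ge0.995$ on $[t_0/12,t_0/8]$, there is $c_2>0$ such that
$$\Pi_j\le E_j:=e^{-c_2/\delta}(1+\tau)^{-j}\qquad(j\ge j_0).$$

Now consider the array error $e^j=W^j-\bar W^j$ for $j\ge j_0$. There is $L=\delta^{-C}$ such that $|e^{j_0}(n)|\le LE_{j_0}$ and, as long as $\max_n|e^j(n)|\le1$,
$$|e^{j+1}(n)|\le(1-\theta_j)|e^j(n)|+\theta_jL\Big(E_j+\max_{\operatorname{depth}(n')<\operatorname{depth}(n)}|e^j(n')|\Big).$$
The empty maximum is zero. To see this, replace $\Theta^j$ by $\zeta_j\Theta_*$, which changes the array $\Gamma$ by at most $\delta^{-C}E_j$. By Step 2, the remaining expression depends only on positions of smaller depth, with Lipschitz constant at most $\delta^{-C}$.

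Since $\theta_j\ge2\tau$, we have $1-\theta_j/2\le(1+\tau)^{-1}$. Induction now gives
$$|e^j(n)|\le(4L)^{\operatorname{depth}(n)+1}E_j\le e^{-c_2/(2\delta)}(1+\tau)^{-j}.\tag{B.5}$$
The last inequality uses the depth bound $\delta^{-1+\kappa}$. It also shows that the condition $\max_n|e^j(n)|\le1$ is never violated. The memory and registers therefore have norm $O(\delta)$ for all $j\ge j_0$.

**Step 6: The output.** Let $\omega_*$ be the output value, so $|\omega_*|\le2$. By (B.3) and (B.5), for $j\ge j_0$,
$$o^{j+1}-\omega_*=\big(1-\tau\nu H_j\zeta_j\bar Y^j(n_*)\big)(o^j-\omega_*)+O\big(\tau\delta^2(1+\tau)^{-j}(1+|o^j|)\big).$$
The first factor lies in $[0,1]$, and $\sum_{j\ge1}\tau(1+\tau)^{-j}=1$. Hence $o$ is bounded for all time. By (B.4), $|o^J-\omega_*|\le\delta$. Finally, $|\omega_*-g(\xi(u))|\le C\delta$, because $g$ is Lipschitz.

Define $\mathcal S_0(u)$ to have components $(U\xi(u),0)$, followed by the two amplifier limits from Lemma A.1, followed by zeros. We have shown that the scheme is bounded in $L^2$ for all $j$ and is within $C\delta$ of $\mathcal S_g$ at step $J$.

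Given any $(\tau,N)$, put $\delta=\max\{\tau,N^{-a}\}$. If $\delta\le\delta_0$, use the system above. Otherwise use $\mathcal P=0$, whose error is at most $C\le(C/\delta_0)\delta$. This verifies Condition 2.1 with constants independent of $g$. ∎

### B.2 Proof of Entropy Bound

We first construct the hard functions. Fix $0<\kappa<\frac12\min\{1,d/a\}$ and a small $\varepsilon$. Let $S$ be the largest power of two not exceeding $\varepsilon^{-d/a+\kappa}$, and let $n=\lfloor\varepsilon^{-\min\{1,d/a\}+2\kappa}\rfloor$. Then
$$n<S,\qquad Sn\ge\tfrac14\varepsilon^{-\rho+3\kappa}.\tag{B.6}$$
Since $S\ll\varepsilon^{-2}$ and $n\ll\varepsilon^{-1}$, there are $4\varepsilon$-separated points $p_i\in\mathbb R^2$, $i\in\mathbb Z_S$, and $4\varepsilon$-separated points $q_l\in\mathbb R$, $0\le l<n$, all of norm at most $1/2$. Put
$$\varphi_i=1-\frac{|(\xi_1,\xi_2)-p_i|^2}{\varepsilon^2},\qquad\psi_l=1-\frac{(\xi_3-q_l)^2}{\varepsilon^2}.$$
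For $b\in\{\pm1\}^{S\times n}$, define
$$g_b=\frac\varepsilon4\sum_{i,l}b_{il}(\varphi_i)_+(\psi_l)_+.$$
The summands have disjoint supports. Thus $g_b$ is $1$-Lipschitz and $g_b(p_i,q_l)=\varepsilon b_{il}/4$.

**Lemma B.1 (Table Lookup).** *For small $\varepsilon$, every $g_b$ satisfies the hypothesis of Theorem 3.7.*

*Proof.* For $\delta>\varepsilon$, use the zero circuit. Assume $\delta\le\varepsilon$ and put $\zeta=\exp(-\delta^{-2})$. We use two subroutines, each with $O(\log\delta^{-1})$ rows.

*Sums.* Successively replacing $X(i)$ by $X(i)+X(i-2^k)$, for $0\le k<\log_2S$, places the sum of a row at every index.

*Signs.* The Newton–Schulz polynomial $P(t)=t(3-t^2)/2$ costs two gates. It is odd and increasing on $[-1,1]$, and preserves that interval. Moreover, $P(t)\ge11t/8$ on $[0,1/2]$ and $1-P(t)\le\frac32(1-t)^2$ on $[0,1]$. Applying it $O(\log\delta^{-1})$ times to $\delta^3t$ gives a function $\operatorname{sg}(t)\in[-1,1]$ for $|t|\le\delta^{-3}$, which is within $\zeta$ of the sign of $t$ when $|t|\ge\delta$.

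Store the $i$th row of $b$ in the single coefficient
$$\theta_i=\cos\Big(2\pi\sum_{l<n}(1-b_{il})4^{-l-1}\Big).$$
With $T_2(t)=2t^2-1$, compute
$$\chi_i=\tfrac12(1+\operatorname{sg}\varphi_i),\qquad w_0=\sum_i\chi_i\theta_i,\qquad w_{l+1}=T_2(T_2(w_l)).$$
The last recursion needs only three rows. They hold $w_l$, $T_2(w_l)$ and $T_2(T_2(w_l))$ at index $l<n$, and their other nodes are sources with value zero. The first row reads the row of sums and, with shift one, the third row. Its coefficients select the former at $l=0$ and the latter otherwise. Since $n<S$, the dependencies are acyclic.

The output is
$$\frac\varepsilon4\Big(\sum_i\chi_i\varphi_i\Big)\Big(\sum_{l<n}\operatorname{sg}(w_l)\,\frac{1+\operatorname{sg}\psi_l}2\,\psi_l\Big).$$

At most one $\varphi_i$ exceeds $-1$, and likewise at most one $\psi_l$. Hence $|w_0|\le1+S\zeta$. The map $T_2$ preserves $[-1,1]$ and is $8$-Lipschitz on $[-2,2]$. Since $64^nS\zeta\le1/4$, the recursion stays in $[-2,2]$.

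Suppose that some $\varphi_i\ge\delta$. Then $|w_0-\theta_i|\le S\zeta$. After $2l$ exact applications of $T_2$ to $\theta_i$, the angle lies in $[0,\pi/3]$ modulo $2\pi$ if $b_{il}=1$, and in $[\pi,4\pi/3]$ if $b_{il}=-1$. Therefore $b_{il}w_l\ge1/4$ for every $l$, and the output is $g_b+O(\varepsilon\delta)$.

If every $\varphi_i<\delta$, both the output and $g_b$ are $O(\varepsilon\delta)$. In either case the error is at most $\delta$.

The circuit has $O(\log\delta^{-1})$ rows and depth $3n+O(\log\delta^{-1})$. Its coefficients and values are $O(\varepsilon^{-2})$. It is therefore $\delta$-admissible. ∎

*Proof of Theorem 3.1.* By rescaling, we may take $U$ small in the lower bound. Theorem 3.7 and Lemma B.1 place the $2^{Sn}$ operators $\mathcal S_{g_b}$ in one class, independent of $\varepsilon$. They are $\varepsilon/2$-separated on the constant inputs
$$u_{il}=(Up_i,Uq_l,0,\dots,0)\in\mathsf U_a.$$
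Thus $\mathcal H(\varepsilon/5)\ge Sn\log2$. The lower bound follows from (B.6), applied with $\kappa/4$ in place of $\kappa$.

For the upper bound, choose $N\asymp\varepsilon^{-1/a}$ and $J\asymp\varepsilon^{-1}$ with $r(N^{-a}+\tau)\le\varepsilon/2$. Select one scheme for each operator. Its step has the form
$$u\mapsto B_1u+B_2\mathbf m(u)+B_0,$$
where $\mathbf m(u)$ lists the monomials of degree at most $p$, the multipliers $B_1,B_2$ are supported on $|k|_\infty\le N$, and $B_0\in L^2_N$. This requires $O(N^d)$ real parameters, each bounded by $\varepsilon^{-C}$.

On the ball of radius $V$ in $L^2_N$ we have $\|u\|_{L^\infty}\le CN^{d/2}$. There the step is $\varepsilon^{-C}$-Lipschitz in both the state and the parameters. All selected schemes stay in this ball. Hence two of them whose parameters differ by at most $\varepsilon^{C'J}$, for a large constant $C'$, differ by at most $\varepsilon/2$ after $J$ steps.

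Partition the parameter set into cubes of this side length, and keep one scheme from each occupied cube. This gives an $\varepsilon$-net of logarithmic size $O(N^dJ\log\varepsilon^{-1})$. Its elements are continuous and bounded by $V$. ∎

### B.3 Proof of Learning Bound

*Lower bound.* Choose $\varepsilon\asymp M^{-1/(\rho-3\kappa)}$ such that $Sn\ge2M$. Let $\mu$ be uniform on the inputs $u_{il}$, and let $b$ be uniformly random. The label
$$\mathcal S_{g_b}(u_{il})=\mathcal S_0(u_{il})+\tfrac\varepsilon4b_{il}\mathbf e_4$$
reveals only $b_{il}$. At least half of the inputs are unobserved, and their signs remain uniform given the data. Hence $\mathcal R_M\ge\varepsilon^2/32$. For $a<d$ we have $2/\rho=2a/(a+d)$, and the claim follows by decreasing $\kappa$.

For the bound $C^{-1}/M$, fix $\varepsilon$ and take two tables that differ in one entry. Give that input mass $1/(2M)$ and put the remaining mass on another $u_{il}$. With probability at least $1/2$, the data do not distinguish the two tables. Thus $\mathcal R_M\ge\varepsilon^2/(64M)$.

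*Upper bound.* We use a finite version of the potential in [5]. Let $\varepsilon_k=2^{-k}V$ for $0\le k\le K$, and put $\varepsilon=\varepsilon_K$. Let $\mathcal F$ be the $\varepsilon$-net constructed above. Each of its elements is within $\varepsilon$ of the class. For every $k$, we can therefore partition $\mathcal F$ into at most $e^{\mathcal H(\varepsilon_k)}$ cells of diameter at most $4\varepsilon_k$.

For nonempty $\mathcal V\subset\mathcal F$, let $n_k(\mathcal V)$ count the level-$k$ cells that meet $\mathcal V$, and set
$$\Phi(\mathcal V)=\sum_{k\le K}\varepsilon_k^2\log_2n_k(\mathcal V).$$

Process the samples in order. Let $\mathcal V$ contain the elements that fit all earlier labels within $\varepsilon$. At an input $u$, put
$$\mathcal V_F=\{F'\in\mathcal V:\|F'(u)-F(u)\|\le2\varepsilon\}.$$
Predict $\hat F(u)$, where $\hat F\in\mathcal V$ maximizes $\Phi(\mathcal V_F)$, breaking ties in a fixed order.

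Let $F_*\in\mathcal F$ be within $\varepsilon$ of the target. It always belongs to $\mathcal V$, and the next set $\mathcal V^+$ is contained in $\mathcal V_{F_*}$. Put $\Delta=\|\hat F(u)-F_*(u)\|\le2V$.

If $\Delta>8\varepsilon$, take the least $k$ with $\Delta>8\varepsilon_k$, so that $\Delta\le16\varepsilon_k$. The sets $\mathcal V_{\hat F}$ and $\mathcal V_{F_*}$ meet no common level-$k$ cell. One of them therefore has potential at most $\Phi(\mathcal V)-\varepsilon_k^2$. By the choice of $\hat F$, this is true of $\mathcal V_{F_*}$. In all cases,
$$\|\hat F(u)-\mathcal S(u)\|^2\le512\big(\Phi(\mathcal V)-\Phi(\mathcal V^+)\big)+130\varepsilon^2.$$

Sum this inequality over the $M$ samples. Each predictor depends only on earlier samples, so its expected loss on the next sample is its expected risk. By convexity, the average of the $M$ predictors gives
$$\mathcal R_M\le C\varepsilon^2+\frac CM\sum_{k\le K}\varepsilon_k^2\,\mathcal H(\varepsilon_k).$$
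Insert Theorem 3.1. Taking $\varepsilon\asymp(\log M/M)^{a/(a+d)}$ for $a<d$, and $\varepsilon\asymp M^{-1/2}$ otherwise, gives the three stated bounds. ∎
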